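# A Second-Moment Proof of Asymptotic Normality for a Roughness-Based Goodness-of-Fit Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang (1995) tests uniformity on $(0,1)$ with a kernel estimate of $\int (f')^2$, and states that the estimate is asymptotically normal under the null hypothesis and under fixed alternatives. We obtain both limits from one short argument, which deletes two observations, applies Taylor's formula, and computes only second moments. As in Huang's work, the density is twice continuously differentiable with bounded derivatives, and the kernel is a compactly supported symmetric density with a bounded derivative. The bandwidth need only satisfy $h\to0$ and $n^2h\to\infty$. The null theorem is proved as stated. Under alternatives, the stated mean and variance omit boundary terms, which we supply. The original statement is valid if $f'(0)=f'(1)=0$ or if $nh^4\to0$. When $nh^5\to\infty$, the first of these conditions is also necessary.

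*Key words and phrases:* Goodness-of-fit; kernel density estimation; U-statistics; Stein's method; boundary effects.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $(0,1)$, and put

$$\theta_\nu=\int_0^1 [f^{(\nu)}(x)]^2\,dx,\qquad \nu=1,2. \tag{1.1}$$

Among smooth densities, only the uniform one has $\theta_1=0$. Huang (1995) therefore tests uniformity with an estimate $\hat\theta_1$ of $\theta_1$, formed by adding boundary kernels to the estimate of Hall and Marron (1987). The main results of that report, Theorems 2.1 and 2.2, assert that $\hat\theta_1$ is asymptotically normal under the null hypothesis and under a fixed alternative. All our references are to the report; we have not compared it with the journal version, Huang (1997).

The statistic is a U-statistic whose kernel changes with $n$. Its linear and quadratic parts may have the same order, and this is the main difficulty. Huang treats the null case by the central limit theorem of Hall (1984). The alternative needs a separate martingale argument, with mixed fourth moments and a calculation of the variance of the conditional variance.

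Several other routes are known. Jammalamadaka and Janson (1986) treat such triangular schemes by the method of moments. Robins, Li, Tchetgen Tchetgen and van der Vaart (2016) condition on a binning of the sample and use a moment inequality for U-statistics, in the case of a dominant quadratic part. Döbler and Peccati (2019) combine exchangeable pairs with a product formula, and reach the mixed case through a multivariate limit theorem. Liu (2026) uses Stein's method for dependent data, with separate arguments for the two cases and fourth moments in the degenerate one.

We leave the statistic undecomposed. Write its standardized version as $W=\sum_{i<j}H(X_i,X_j)$, and let $V$ be what remains when $X_1$ and $X_2$ are deleted. To compute $E\{H(X_1,X_2)u(W)\}$, expand $u$ about $V$ and integrate out the deleted pair. The coefficient of $u'(V)$ is then a *sum of independent variables*, so its variance is immediate. This takes the place of the conditional variance calculation. The resulting proof, given in full in Lemma 4.1, needs no martingale, Hoeffding decomposition, Poissonization or fourth moment. It is the same whichever part of the statistic dominates.

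The ingredients have precedents. The hypotheses of Lemma 4.1 and its qualitative conclusion go back to Jammalamadaka and Janson (1986). Comparing $E\{Wu(W)\}$ with $E\{u'(W)\}$ is the method of Stein (1972), used with characteristic functions by Tikhomirov (1980). Removing all terms that share an index with a given term is the device of Barbour and Eagleson (1985) and Barbour, Karoński and Ruciński (1989). Conditioning before estimating the error is also standard in Stein's method; see Chen and Röllin (2010). Our contribution is the short proof obtained by conditioning on the undeleted observations. It uses the boundedness and locality of the kernel, and does not replace Hall's theorem in its full generality.

One qualification is needed. Huang's Theorem 2.2 is false as printed, and its variance can even be negative. Normality does hold for every density that the theorem covers, but the mean and variance contain additional boundary terms. We prove the theorem with these terms included. For related work on boundary effects in estimating such functionals, see Cheng (1997).

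Section 2 defines the statistic and states the results. Section 3 discusses power against fixed alternatives and gives a counterexample to the printed variance. All proofs are in the Appendix.

## 2 The test statistic

We work under Huang's assumptions.

**Conditions (D):**

(D1) The density $f$ has two continuous, bounded derivatives on $(0,1)$.

(D2) The kernel $K$ is a symmetric probability density supported by $[-1,1]$, with $K(\pm1)=0$ and a bounded derivative $K'$.

By (D1), $f$ and $f'$ extend to Lipschitz functions on $[0,1]$. Throughout, the bandwidth satisfies $h<1/4$.

For $0\le c\le1$, let $S_c$ be the matrix with entries $\int_{-c}^1t^{j+k}K(t)\,dt$, $0\le j,k\le2$. A local quadratic fit at the point $ch$ has the derivative kernel

$$K_c(t)=(0,1,0)\,S_c^{-1}(1,t,t^2)^TK(t).$$

By symmetry, the fit at $1-ch$ has the kernel $-K_c(-t)$. Set

$$L_x(t)=\begin{cases}K_c(t),&x=ch,\ 0<c<1,\\ -K'(t),&h\le x\le1-h,\\ -K_c(-t),&x=1-ch,\ 0<c<1.\end{cases}$$

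These functions vanish outside $[-1,1]$. They are uniformly bounded, because $S_0$ is positive definite and $S_c-S_0$ is positive semidefinite. Integrals involving $L_x$ are taken over those $t$ for which $0<x+ht<1$. The definition of $K_c$, and integration by parts for $-K'$, give

$$\int L_x(t)\,dt=0,\qquad\int tL_x(t)\,dt=1,\qquad\int t^2L_x(t)\,dt=0. \tag{2.1}$$

With $\phi_x(y)=h^{-2}L_x((y-x)/h)$, Huang's statistic is

$$\hat\theta_1=\frac1{n(n-1)}\sum_{i\ne j}A(X_i,X_j),\qquad A(y,z)=\int_0^1\phi_x(y)\phi_x(z)\,dx. \tag{2.2}$$

Write $m_n=E\hat\theta_1$ and $\sigma_n^2=\operatorname{Var}\hat\theta_1$. Let $\kappa_1=\int(K'*K')^2$, where $*$ is convolution, and let $\mu_2=\int t^2K(t)\,dt$.

**Theorem 2.1** *Suppose that (D2) holds, $f$ is uniform, $h\to0$ and $n^2h\to\infty$. Then $m_n=0$, $\sigma_n^2=2\kappa_1n^{-2}h^{-5}(1+o(1))$, and $\hat\theta_1/\sigma_n\to N(0,1)$ in distribution.*

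For alternatives we need Huang's constants

$$D_1=2\kappa_1\int_0^1f^2,\qquad D_2=4\Big(\int_0^1(f'')^2f-\theta_1^2\Big),$$

and the boundary quantity

$$B_h=\frac4h\int_0^2\psi^2(s)\big\{f'(0)^2f(hs)+f'(1)^2f(1-hs)\big\}\,ds, \tag{2.3}$$

where

$$\psi(s)=\int_0^1K_c(s-c)\,dc-K(s-1),\qquad s\ge0.$$

The function $\psi$ is bounded and vanishes for $s>2$. It is not identically zero, since $\int_0^2\psi=-1$ by (2.1).

**Theorem 2.2** *Suppose that Conditions (D) hold for a fixed density $f$, and that $h\to0$ and $n^2h\to\infty$. Then $(\hat\theta_1-m_n)/\sigma_n\to N(0,1)$ in distribution, and*

$$m_n=\theta_1-h^2\mu_2(\theta_2-\beta_h)+o(h^2), \tag{2.4}$$

$$\sigma_n^2=n^{-2}h^{-5}D_1+n^{-1}(D_2+B_h)+o\big(n^{-2}h^{-5}+n^{-1}(1+B_h)\big). \tag{2.5}$$

*Here $\beta_h$ is the bounded boundary term defined in (4.8). It tends to $(f'f'')(1-)-(f'f'')(0+)$ whenever these two limits exist.*

Huang assumes $nh\to\infty$, which implies $n^2h\to\infty$. The report's Theorem 2.2 asserts that $(\hat\theta_1-m_n^*)/s_n\to N(0,1)$ with

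$$\begin{aligned}m_n^*&=\theta_1-h^2\mu_2\theta_2+o(h^2),\\ s_n^2&=n^{-2}h^{-5}D_1+n^{-1}D_2+o(n^{-2}h^{-5}+n^{-1}).\end{aligned} \tag{2.6}$$

By the convergence of types theorem, this is equivalent to $s_n/\sigma_n\to1$ and $(m_n^*-m_n)/\sigma_n\to0$. Thus Theorem 2.2 contains Huang's assertion in every case in which that assertion is true. The following cases are explicit.

**Corollary 2.1** *Assume the conditions of Theorem 2.2.*

(i) *Huang's assertion holds if $f'(0)=f'(1)=0$. It also holds for every $f$ if $nh^4\to0$.*

(ii) *If $nh^5\to\infty$, it holds only if $f'(0)=f'(1)=0$.*

## 3 Asymptotic power

Let $\Phi$ be the standard normal distribution function, let $\Phi(z_{1-\alpha})=1-\alpha$, and put $c_n=z_{1-\alpha}(2\kappa_1)^{1/2}n^{-1}h^{-5/2}$. Under the conditions of Theorem 2.1, rejecting when $\hat\theta_1>c_n$ gives asymptotic level $\alpha$. Under those of Theorem 2.2, the power is

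$$\Pi(f)=\Phi\big((m_n-c_n)/\sigma_n\big)+o(1).$$

If also $n^2h^5\to\infty$, then $c_n\to0$ and $\sigma_n\to0$, while $m_n\to\theta_1$. The test is then consistent against every fixed nonuniform density satisfying (D1). The boundary terms therefore affect neither the level nor this consistency. They can, however, change the order of the variance.

**Example:** Take $f(x)=x+\tfrac12$ and $h=n^{-1/7}$, the order of bandwidth recommended by Huang. Then $\theta_1=1$ and $D_2=-4$, so (2.6) gives the impossible variance $-4n^{-1}+o(n^{-1})$. Formula (2.5) gives instead

$$\sigma_n^2=\frac{8+o(1)}{nh}\int_0^2\psi^2(s)\,ds.$$

The leading term comes from observations within $2h$ of the end points.

## 4 Appendix—Proofs

All of the normal approximation is contained in the following lemma. We write $\|u'\|$ for the supremum of $|u'|$ and $\|u''\|$ for the Lipschitz constant of $u'$.

**Lemma 4.1** *Let $X_1,\dots,X_n$ be i.i.d., $n\ge3$. Let $H$ be symmetric and measurable, and put $H_{ij}=H(X_i,X_j)$. Suppose that $W=\sum_{i<j}H_{ij}$ has mean $0$ and variance $1$, and that*

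$$|H(y,z)|\le\varepsilon,\qquad E|H(y,X_1)|\le\varepsilon/n\qquad\text{for all }y,z. \tag{4.1}$$

*Then every $u:\mathbb R\to\mathbb C$ with a bounded Lipschitz derivative satisfies*

$$\big|E\{Wu(W)-u'(W)\}\big|\le\varepsilon\|u'\|+(5\varepsilon+2n^{-1/2})\|u''\|. \tag{4.2}$$

*In particular, $W\to N(0,1)$ in distribution if $n\to\infty$ and $\varepsilon\to0$.*

**Proof:** Put $N=\binom n2$, $\gamma(y)=EH(y,X_1)$, $a=EH_{12}^2$ and $b=EH_{12}H_{13}=E\gamma^2(X_1)$. Terms with disjoint indices are independent, so

$$1=EW^2=N\,E(H_{12}W)=N\{a+2(n-2)b\}. \tag{4.3}$$

All covariances between the $H_{ij}$ are nonnegative. Hence a sum $S$ of $k$ distinct terms of $W$ satisfies $ES^2\le E(SW)=k/N$.

Now delete $X_1$ and $X_2$. Set

$$R_i=\sum_{j\ge3}H_{ij}\quad(i=1,2),\qquad\Delta=H_{12}+R_1+R_2,\qquad V=W-\Delta.$$

Then $ER_i^2\le n/N$ and $E\Delta^2\le(2n-3)/N\le4/n$. The variable $V$ depends only on $X_3,\dots,X_n$, so $E\{H_{12}u(V)\}=0$. Symmetry and Taylor's formula about $V$ give

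$$E\{Wu(W)\}=N\,E\{H_{12}u(W)\}=E\{Tu'(V)\}+\rho,$$

where

$$T=N\,E(H_{12}\Delta\mid X_3,\dots,X_n),\qquad|\rho|\le\tfrac12\|u''\|\,N\,E(|H_{12}|\Delta^2).$$

Since $R_1$ does not involve $X_2$, integrating over $X_2$ first gives $E(|H_{12}|R_1^2)\le(\varepsilon/n)ER_1^2\le\varepsilon/N$. The same bound holds for $R_2$. As $Na\le1$,

$$N\,E(|H_{12}|\Delta^2)\le3(\varepsilon Na+2\varepsilon)\le9\varepsilon.$$

The coefficient $T$ is a sum of independent variables:

$$T=Na+2N\sum_{j\ge3}\tau(X_j),\qquad\tau(z)=E\{\gamma(X_1)H(X_1,z)\}.$$

We have $E\tau(X_3)=b$, so $ET=1$ by (4.3). The Cauchy–Schwarz inequality and (4.1) give

$$\tau^2(z)\le(\varepsilon/n)\,E\{\gamma^2(X_1)|H(X_1,z)|\}.$$

Integrating over $z$ and using (4.1) again, we obtain $E\tau^2(X_3)\le(\varepsilon/n)^2b$. Hence, by (4.3),

$$\operatorname{Var}T\le4N^2(n-2)b\,(\varepsilon/n)^2\le2N(\varepsilon/n)^2\le\varepsilon^2.$$

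Therefore

$$E\{Wu(W)-u'(W)\}=E\{(T-1)u'(V)\}+\rho+E\{u'(V)-u'(W)\}.$$

The three terms are bounded in modulus by $\varepsilon\|u'\|$, $\tfrac92\varepsilon\|u''\|$ and $2n^{-1/2}\|u''\|$. This proves (4.2).

Finally, let $\chi(t)=Ee^{\mathrm itW}$ and take $u(w)=e^{\mathrm itw}$. Then (4.2) says that $\chi'(t)+t\chi(t)\to0$ uniformly on bounded intervals. Multiplying by $e^{t^2/2}$ and integrating from $0$ gives $\chi(t)\to e^{-t^2/2}$. Lévy's continuity theorem completes the proof. $\square$

Below, $C$ denotes a positive constant that depends only on $f$ and $K$. Define

$$p(x)=E\phi_x(X_1)=h^{-1}\int L_x(t)f(x+ht)\,dt,\qquad g(y)=EA(y,X_1)=\int_0^1\phi_x(y)p(x)\,dx.$$

Then $m_n=Eg(X_1)=\int_0^1p^2$.

**Proof of Theorem 2.1:** We prove normality for every $f$ satisfying (D1), and specialize to the uniform density at the end.

The function $\phi_x(y)$ is bounded by $Ch^{-2}$ and vanishes when $|x-y|>h$. So $A(y,z)$ vanishes when $|y-z|>2h$, and

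$$|A|\le Ch^{-3},\qquad\sup_yE|A(y,X_1)|\le Ch^{-2},\qquad|m_n|\le Ch^{-2}. \tag{4.4}$$

For $2h\le y\le1-2h$, only the interior kernel enters $A(y,\cdot)$. Since $K'$ is odd,

$$A(y,y+hv)=-h^{-3}(K'*K')(v).$$

The other values of $y$ contribute $O(h^{-4})$ to $EA^2(X_1,X_2)$. As $f$ is Lipschitz and $m_n^2=O(h^{-4})$, it follows that

$$\operatorname{Var}A(X_1,X_2)=h^{-5}\kappa_1\int_0^1f^2+O(h^{-4}).$$

Counting pairs as in (4.3), we obtain

$$\sigma_n^2=n^{-2}h^{-5}D_1(1+o(1))+\frac{4(n-2)}{n(n-1)}\operatorname{Var}g(X_1). \tag{4.5}$$

Here $D_1>0$, because $K'*K'$ is continuous and equals $-\int(K')^2\ne0$ at the origin. Thus $N\sigma_n\ge C^{-1}nh^{-5/2}$ for large $n$. By (4.4), the kernel $H=(A-m_n)/(N\sigma_n)$ satisfies (4.1) with

$$\varepsilon=C\big(h^{1/2}+n^{-1}h^{-1/2}\big)\to0.$$

Lemma 4.1 now gives $(\hat\theta_1-m_n)/\sigma_n\to N(0,1)$.

If $f$ is uniform, then $p=0$ by (2.1). Hence $m_n=0$ and $g=0$, and (4.5) is the stated variance. $\square$

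**Proof of Theorem 2.2:** Normality has just been proved. It remains to expand the two moments. By (2.1) and Taylor's formula,

$$r(x):=p(x)-f'(x)=h\int L_x(t)\int_0^t(t-s)f''(x+hs)\,ds\,dt. \tag{4.6}$$

So $|r|\le Ch$. Since $f''$ is continuous and $\int t^2L_x(t)\,dt=0$, we also have $r=o(h)$ uniformly on compact subsets of $(0,1)$.

*The mean.* By dominated convergence $\int r^2=o(h^2)$, so

$$m_n=\theta_1+2\int_0^1f'r+o(h^2). \tag{4.7}$$

Put $I_h=(0,h)\cup(1-h,1)$ and $Q(x,t)=\int_0^t(t-s)(f'f'')(x+hs)\,ds$. In (4.6) we have $f'(x)f''(x+hs)=(f'f'')(x+hs)+O(h)$, whence

$$2\int_{I_h}f'r=2h\int_{I_h}\int L_x(t)Q(x,t)\,dt\,dx+O(h^3).$$

For $h\le x\le1-h$, integration by parts gives $p(x)=\int K(t)f'(x+ht)\,dt$. Therefore

$$2f'(x)r(x)=\int K(t)\big\{f'(x+ht)^2-f'(x)^2\big\}\,dt-\int K(t)\big\{f'(x+ht)-f'(x)\big\}^2dt.$$

Integrate this over $[h,1-h]$. By dominated convergence, the second term contributes $-h^2\mu_2\theta_2+o(h^2)$. For the first term, let $G$ be a primitive of $(f')^2$. Then

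$$G(x+ht)-G(x)=htG'(x)+2h^2Q(x,t).$$

As $\int tK(t)\,dt=0$, the first term contributes $2h^2\int K(t)\{Q(1-h,t)-Q(h,t)\}\,dt$. Substitution in (4.7) proves (2.4), with $\beta_h$ defined by

$$\mu_2\beta_h=2\int K(t)\{Q(1-h,t)-Q(h,t)\}\,dt+\frac2h\int_{I_h}\int L_x(t)Q(x,t)\,dt\,dx. \tag{4.8}$$

This is bounded. Suppose that $f'f''$ has limits $q_0$ at $0$ and $q_1$ at $1$. Then $Q(x,t)=q_0t^2/2+o(1)$ uniformly for $x\le h$, and similarly for $x\ge1-h$ with $q_1$. The first term of (4.8) tends to $\mu_2(q_1-q_0)$, and the second tends to $0$ by (2.1).

*The variance.* By (4.5), it suffices to show that

$$4\operatorname{Var}g(X_1)=D_2+B_h+o(1+B_h). \tag{4.9}$$

On $[h,1-h]$, $\phi_x(y)$ is the derivative in $x$ of $h^{-1}K((y-x)/h)$. Integrating this derivative and adding the two boundary intervals gives

$$\int_0^1\phi_x(y)\,dx=h^{-1}\{\psi(y/h)-\psi((1-y)/h)\}.$$

Moreover, $\int|\phi_x(y)|\,dx\le C/h$, and $p(x)=f'(y)+O(h)$ when $|x-y|\le h$. Since $f'$ is Lipschitz and $\psi$ vanishes beyond $2$, it follows that $g=w+e$, where $|e|\le C$ and

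$$w(y)=h^{-1}\{f'(0)\psi(y/h)-f'(1)\psi((1-y)/h)\}.$$

For fixed $y\in(0,1)$ and small $h$ we have $w(y)=0$. Also $p(y-ht)=f'(y)-htf''(y)+o(h)$ uniformly in $|t|\le1$. So (2.1) gives

$$e(y)=-h^{-1}\int K'(t)\,p(y-ht)\,dt\to-f''(y).$$

By dominated convergence, $Ee^2(X_1)\to\int(f'')^2f$. By (2.3), $4Ew^2(X_1)=B_h$. Since $w$ vanishes outside a set of probability $O(h)$, the Cauchy–Schwarz inequality gives

$$|E\{w(X_1)e(X_1)\}|\le C(hB_h)^{1/2}=o(1+B_h).$$

Finally, $Eg(X_1)=m_n\to\theta_1$. These four facts prove (4.9). $\square$

**Proof of Corollary 2.1:** (i) If $f'(0)=f'(1)=0$, then $B_h=0$. Since $f''$ is bounded, $f'f''$ tends to $0$ at both ends, so $\beta_h\to0$. Then (2.4) and (2.5) are exactly (2.6).

If $nh^4\to0$, then $n^{-1}B_h=O(n^{-1}h^{-1})=o(n^{-2}h^{-5})$, so we may take $s_n=\sigma_n$. By (4.5), $h^2/\sigma_n=O(nh^{9/2})\to0$, so we may take $m_n^*=\theta_1-h^2\mu_2\theta_2$.

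(ii) If $nh^5\to\infty$, then $ns_n^2\to D_2$. Huang's assertion forces $s_n/\sigma_n\to1$, and hence $B_h\to0$ by (2.5). Suppose that $f'(0)\ne0$. Then either $f(0)>0$, or $f(0)=0$ and $f'(0)>0$. In both cases $f(y)\ge\delta y$ near $0$ for some $\delta>0$. For small $h$ this gives

$$B_h\ge4\delta f'(0)^2\int_0^2s\psi^2(s)\,ds>0,$$

a contradiction. The same argument applies at $1$. $\square$

## References

Barbour, A. D. and Eagleson, G. K. (1985). Multiple comparisons and sums of dissociated random variables. *Adv. Appl. Probab.* **17**, 147–162.

Barbour, A. D., Karoński, M. and Ruciński, A. (1989). A central limit theorem for decomposable random variables with applications to random graphs. *J. Combin. Theory Ser. B* **47**, 125–145.

Chen, L. H. Y. and Röllin, A. (2010). Stein couplings for normal approximation. arXiv:1003.6039.

Cheng, M.-Y. (1997). Boundary aware estimators of integrated density derivative products. *J. Roy. Statist. Soc. Ser. B* **59**, 191–203.

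Döbler, C. and Peccati, G. (2019). Quantitative CLTs for symmetric U-statistics using contractions. *Electron. J. Probab.* **24**, no. 5, 1–43.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14**, 1–16.

Hall, P. and Marron, J. S. (1987). Estimation of integrated squared density derivatives. *Statist. Probab. Lett.* **6**, 109–115.

Huang, L.-S. (1995). Testing goodness-of-fit based on a roughness measure. Technical Report M-904, Department of Statistics, Florida State University.

Huang, L.-S. (1997). Testing goodness-of-fit based on a roughness measure. *J. Amer. Statist. Assoc.* **92**, 1399–1402.

Jammalamadaka, S. R. and Janson, S. (1986). Limit theorems for a triangular scheme of U-statistics with applications to inter-point distances. *Ann. Probab.* **14**, 1347–1358.

Liu, W. (2026). Normal approximation for U-statistics with cross-sectional dependence. *J. Econometrics* **258**, 106325.

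Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2016). Asymptotic normality of quadratic estimators. *Stochastic Process. Appl.* **126**, 3733–3759.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **2**, 583–602.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* **25**, 790–809.
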